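\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\La}{\mathrm{L}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When does SLOPE outperform LASSO under correlated designs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Weng and Maleki proved that, under i.i.d.\ Gaussian designs, LASSO has the best phase transition among all SLOPE estimators for sparse signals without ties. Their simulations suggested that this remains true for correlated designs. We show that it is false in general, and we determine how badly it can fail. Suppose that the covariance of the predictors has condition number $\kappa$, and that some symmetric convex penalty needs $n$ observations to recover a $k$-sparse signal. Then LASSO needs at most $k+\frac{(1+\kappa)^2}{4\kappa}n$. A SLOPE estimator with two weight levels shows that this constant is the best possible for every $\kappa$, even without ties. We also find the exact first-order sample size of the best symmetric convex penalty for very sparse signals. Next, we characterize the well-conditioned designs for which LASSO stays optimal: the precision matrix must be approximately diagonally dominant. Every first-order autoregressive design qualifies, while a tridiagonal design qualifies exactly when its neighbor correlation is at most $3/10$ in absolute value. Finally, the signals on which SLOPE wins are rare among sign patterns.

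\medskip\noindent\emph{Keywords:} correlated design, diagonal dominance, Kantorovich inequality, LASSO, phase transition, SLOPE.
\end{abstract}

\section{Introduction}

Suppose that a vector $x\in\R^p$ with $k$ non-zero entries is observed through $y=Ax+z$, with design $A\in\R^{n\times p}$ and noise $z$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$, not all zero, the SLOPE estimator \cite{bogdan} is
\begin{equation}\label{eq:slope}
\hat x(\gamma)\in\argmin_{x'}\ \tfrac12\|y-Ax'\|_2^2+\gamma\|x'\|_\lambda,
\qquad \|x'\|_\lambda=\sum_{i=1}^p\lambda_i|x'|_{(i)} .
\end{equation}
Equal weights give LASSO. Both methods attain the minimax rate \cite{su,blt}, so a comparison between them has to be made at the level of constants.

Wang, Weng and Maleki \cite{wwm} made such a comparison for designs with i.i.d.\ Gaussian entries. They computed the phase transition $M_\lambda$, the value of $n/p$ above which the error of SLOPE vanishes with the noise. They then proved that LASSO minimizes $M_\lambda$ whenever the non-zero entries of $x$ have distinct magnitudes. From simulations with autoregressive and heavy-tailed designs they suggested that their conclusions extend to dependent and non-Gaussian predictors, and they left the analysis of such designs open. The dependent case deserves attention, because correlation among predictors is a standard reason for using sorted penalties \cite{fn}.

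We determine how far the optimality of LASSO extends. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound on the sample size of every symmetric convex penalty, for every Gaussian design and every signal. Up to an additive $k$, no such penalty improves on LASSO by more than the factor $(1+\kappa)^2/(4\kappa)$. We construct designs and signals without ties on which SLOPE comes arbitrarily close to this factor.
\item When $k/p\to0$, we give the exact first-order sample size of LASSO and of the best symmetric convex penalty, for every well-conditioned correlation matrix. The optimum is attained by SLOPE, with weights that solve a quadratic program.
\item We characterize the well-conditioned designs for which the conclusion of \cite{wwm} survives. They include the correlated Gaussian design used in the simulations of that paper.
\item We show that the conclusion also survives for signals with random signs. One form of this statement holds for an arbitrary design matrix.
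\end{enumerate}

\paragraph{\emph{Related Works.}}
For isotropic Gaussian designs, Hu and Lu \cite{hulu} optimized the SLOPE weights for a known signal distribution, and Bu, Klusowski, Rush and Su \cite{bkrs} showed that suitable weights improve on LASSO with any fixed positive tuning parameter. Celentano and Montanari \cite{cm} gave a lower bound for symmetric convex penalties. Tan, Yang and Rush \cite{tyr} recently studied the limits of convex regularization for right-rotationally invariant designs. In all these models the design has no preferred directions. The effect studied here comes from the alignment of the covariance with the signal, so it does not arise in them.

LASSO under correlated Gaussian designs is analyzed in \cite{cmw,huang}. For a general convex penalty, Amelunxen, Lotz, McCoy and Tropp \cite{almt} located the phase transition at the statistical dimension of a descent cone, and we take their theorem as our starting point. The closest earlier comparison that we know of comes from the condition number bounds of Amelunxen, Lotz and Walvin \cite{alw}. These show that correlation changes each threshold by a factor of at most $\kappa$. Combined with \cite{wwm}, they bound the advantage of SLOPE on signals without ties by $\kappa^2$. We replace $\kappa^2$ by the sharp value, which is about $\kappa/4$ for large $\kappa$. Other borrowed ideas are credited where they are used.

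\paragraph{\emph{Notations.}}
We write $|v|_{(i)}$ for the $i$th largest magnitude in a vector $v$, $v_S$ and $v_{[i:j]}$ for subvectors, and $\circ$ for the entrywise product. For a positive definite matrix $B$, $\|v\|_B^2=v^\top Bv$. The map $T_\alpha$ clips each coordinate to $[-\alpha,\alpha]$, and $t_\pm=\max(\pm t,0)$. For $Z\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$, put $\psi(t)=\E(|Z|-t)_+^2=2\int_0^\infty u^2\phi(t+u)\,du$. The integral shows that
\begin{equation}\label{eq:psi}
2\phi(t+2)\le\psi(t)\le e^{-t^2/2},\qquad t\ge0 .
\end{equation}

Section \ref{sec:main} states the results and Section \ref{sec:ex} applies them to specific designs. Section \ref{sec:disc} lists open questions. The proofs are in Section \ref{sec:proof}.

\section{Main Results}\label{sec:main}

The first two assumptions below hold throughout, unless we say otherwise. The third is used only where it is invoked.

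\begin{assumption}[Correlated Gaussian design]\label{as:design}
The rows of $A$ are i.i.d.\ $N(0,\Sigma/n)$, where $\Sigma$ is positive definite with condition number $\kappa$. The smallest eigenvalue of $\Sigma$ is at most $1$ and the largest is at least $1$.
\end{assumption}

\begin{assumption}[Sparse signal]
The support $S$ of $x$ has size $k$, with $1\le k<p$.
\end{assumption}

\begin{assumption}[No ties]\label{as:ties}
The magnitudes $|x_i|$, $i\in S$, are distinct.
\end{assumption}

We write
\[
\Omega=\Sigma^{-1},\qquad \xi\sim N(0,\Sigma),\qquad s=\sign(x_S),\qquad \epsilon=\frac kp,\qquad K(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.
\]
The last part of Assumption \ref{as:design} is only a normalization, since scaling $\Sigma$ changes none of the thresholds below. It holds for every correlation matrix, and it gives $\|\Sigma\|_2,\|\Omega\|_2\le\kappa$.

Under Assumption \ref{as:ties} we write formulas in the labeling for which $|x_1|>\dots>|x_k|>0$. For $x'$ near $x$ we then have $\|x'\|_\lambda=\sum_{i\le k}\lambda_is_ix_i'+\|x'_{S^c}\|_{\lambda_{[k+1:p]}}$, and hence
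\begin{equation}\label{eq:subdiff}
\partial\|x\|_\lambda=\Big\{u:\ u_S=s\circ\lambda_{[1:k]},\ \ \sum_{i\le j}|u_{S^c}|_{(i)}\le\sum_{i\le j}\lambda_{k+i}\ \text{ for all } j\le p-k\Big\}.
\end{equation}

\subsection{The phase transition under correlated designs}

A \emph{symmetric convex penalty} is a convex function $f:\R^p\to\R$ that is invariant under permutations and sign changes of the coordinates. Examples are the SLOPE, elastic net and convex bridge penalties. We say that $f$ \emph{recovers} $x$ if $x$ is the unique minimizer of $f$ on $\{x':Ax'=Ax\}$. Define
\[
\cN_f=\{u:\langle u,x'-x\rangle\le0\text{ whenever }f(x')\le f(x)\},
\qquad n_f=\E\min_{u\in\cN_f}\|\xi-u\|_\Omega^2 .
\]
If $f$ is a norm, then $\cN_f=\bigcup_{\alpha\ge0}\alpha\,\partial f(x)$. For $f=\|\cdot\|_\lambda$ we write $n_\lambda$, and we set
\begin{equation}\label{eq:M}
M_\lambda=\frac1p\inf_{\alpha\ge0}\E\min_{u\in\alpha\partial\|x\|_\lambda}\|\xi-u\|_\Omega^2,\qquad M_*=\inf_\lambda M_\lambda .
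\end{equation}
The subscript $\La$ refers to LASSO, that is, to $\lambda=(1,\dots,1)$. For $\Sigma=I$ and a signal without ties, $M_\lambda$ is exactly the quantity studied in \cite{wwm}. The next proposition is a direct consequence of \cite{almt}; see Section \ref{ssec:ref}.

\begin{proposition}\label{prop:pt}
\begin{enumerate}[(i)]
\item Let $t>0$ and $\pi_t=4\exp\big(-\frac{t^2}{8(n_f+t)}\big)$. The probability that $f$ recovers $x$ is at least $1-\pi_t$ if $n\ge n_f+t$, and at most $\pi_t$ if $n\le n_f-t$.
\item Under Assumption \ref{as:ties}, $0\le pM_\lambda-n_\lambda\le2\sqrt{\kappa p}$ for every $\lambda$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:noise}
These thresholds govern \eqref{eq:slope} at low noise. Suppose that $\|\cdot\|_\lambda$ recovers $x$, and take $\gamma=\|z\|_2$. Comparing the objective at $\hat x$ and at $x$ gives $A\hat x\to Ax$ and $\limsup\|\hat x\|_\lambda\le\|x\|_\lambda$ as $z\to0$, so $\hat x\to x$. Suppose instead that the $\ell_1$ norm does not recover $x$. Its constrained minimizer is almost surely unique, so $\|x+v\|_1<\|x\|_1$ for some $v\in\ker A$. Every LASSO solution satisfies $\|\hat x+v\|_1\ge\|\hat x\|_1$, and therefore $\|\hat x-x\|_1\ge(\|x\|_1-\|x+v\|_1)/2$ for all $z$ and $\gamma$. Thus, between the two thresholds, the error of SLOPE vanishes with the noise and the error of LASSO does not.
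\end{remark}

\subsection{The largest possible gain over LASSO}

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item For every signal and every symmetric convex penalty $f$,
\[
n_\La\le k+K(\kappa)\,n_f .
\]
\item Under Assumption \ref{as:ties}, every weight vector satisfies
\[
M_\La-\epsilon\le K(\kappa)\,(M_\lambda-\epsilon).
\]
\item Let $\kappa>1$ and $1\le K'<K(\kappa)$. There are $\epsilon,c\in(0,1)$ such that the following holds for infinitely many $p$. For some correlation matrix with condition number $\kappa$, some signal with $k=\epsilon p$ and no ties, and some weights with values in $\{c,1\}$,
\[
M_\La>\epsilon+K'M_\lambda\qquad\text{and}\qquad n_\La>k+K'n_\lambda .
\]
In particular, $K(\kappa)$ cannot be reduced in (i) or in (ii).
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:main} in Section \ref{ssec:main}.

\begin{remark}
Parts (i) and (ii) hold in every dimension, and the penalty may be chosen with full knowledge of $x$ and $\Sigma$. At $\kappa=1$, part (ii) is the optimality result of \cite{wwm}. Part (iii) shows that this result fails for every $\kappa>1$. Still, $K(\kappa)=1+(\kappa-1)^2/(4\kappa)$, so weak correlation has only a second-order effect. For example $K(2)=9/8$, and $K(\kappa)$ reaches $2$ only at $\kappa=3+2\sqrt2$.
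\end{remark}

\begin{remark}
The construction in part (iii) has linear sparsity, a bounded signal, and weights bounded away from zero. It therefore meets the conditions that \cite{wwm} imposes on the signal and the weights. Only the independence of the predictors is dropped.
\end{remark}

\subsection{The exact sample size for very sparse signals}

When $k/p$ is small, the gain can be computed for each individual design. Define the closed convex cone
\[
\cN=\{u:\ s_iu_i\ge|u_j|\text{ whenever }|x_i|>|x_j|\}
\]
and the two convex quadratic programs
\begin{align*}
\cE_\La&=\min\big\{\|u\|_\Omega^2:\ u_S=s,\ \|u_{S^c}\|_\infty\le1\big\},\\
\cE_*&=\min\big\{\|u\|_\Omega^2:\ u\in\cN,\ \min_{i\in S}s_iu_i\ge1,\ \|u_{S^c}\|_\infty\le1\big\}.
\end{align*}

\begin{theorem}\label{thm:sparse}
Fix $\kappa_0$. As $k/p\to0$, uniformly over all signals and all correlation matrices with $\kappa\le\kappa_0$,
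\[
n_\La=(2+o(1))\,\cE_\La\log\frac pk,\qquad
\inf_fn_f=(2+o(1))\,\cE_*\log\frac pk ,
\]
where the infimum is over all symmetric convex penalties. If $u^*$ attains $\cE_*$, then SLOPE with weights $(|u^*|_{(1)},\dots,|u^*|_{(k)},1,\dots,1)$ attains the infimum up to a factor $1+o(1)$.
\end{theorem}

We prove Theorem \ref{thm:sparse} in Section \ref{ssec:sparse}.

\begin{remark}
Ties are allowed here. For $\Sigma=I$ both programs have value $k$, which gives the familiar $2k\log(p/k)$. By duality, $\cE_\La$ is the squared large signal bias of Bellec \cite{bellec} for the $\ell_1$ norm, a signed version of the inverse compatibility constant; see also \cite{vdg}. The new quantity is $\cE_*$. It shows that, to first order, a symmetric convex penalty can improve on LASSO in only one way: by penalizing the large coefficients more heavily.
\end{remark}

\subsection{Designs for which LASSO remains optimal}

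Recall that $\Omega$ is \emph{diagonally dominant} if $\Omega_{ii}\ge\sum_{j\ne i}|\Omega_{ij}|$ for all $i$. Put
\[
\Delta(\Sigma)=\frac1p\max_{\sigma\in\{\pm1\}^p}\sum_{i=1}^p\big(\sigma_i(\Omega\sigma)_i\big)_-^2,
\qquad
\Gamma(\Sigma)=\sup_x\,(M_\La-M_*),
\]
where the supremum is over all signals without ties. Note that $\Delta(\Sigma)=0$ exactly when $\Omega$ is diagonally dominant.

\begin{theorem}\label{thm:dd}
\begin{enumerate}[(i)]
\item If $\Omega$ is diagonally dominant, then $\Gamma(\Sigma)=0$. Otherwise $\Gamma(\Sigma\oplus I_1)>0$; that is, LASSO fails to be optimal once one independent predictor is added.
\item We have $\Gamma(\Sigma)\le3\kappa^2\Delta(\Sigma)^{1/3}$. If $p\Delta(\Sigma)\ge64\kappa^2$, then also $\Gamma(\Sigma)\ge c\kappa^{-8}\Delta(\Sigma)^3$, with an absolute constant $c>0$.
\end{enumerate}
Consequently, if $p\to\infty$ with $\kappa$ bounded, then $\Gamma(\Sigma)\to0$ if and only if $\Delta(\Sigma)\to0$.
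\end{theorem}

For stationary designs the criterion is explicit and does not depend on the sparsity. Let $\Sigma_{ij}=r_{i-j}$, where $r_0=1$, $r_{-j}=r_j$, $\sum_j|r_j|<\infty$, and $\sum_jr_je^{\mathrm{i}j\omega}>0$ for all $\omega$. Let $b_j$ be the Fourier coefficients of the reciprocal of this spectral density. They are absolutely summable by Wiener's lemma.

\begin{corollary}\label{cor:stat}
If $b_0\ge\sum_{j\ne0}|b_j|$, then $\Gamma(\Sigma)\to0$ as $p\to\infty$. Otherwise, for every $\epsilon_0\in(0,1)$, there are signals without ties such that $k/p\to\epsilon_0$ and $\liminf(M_\La-M_*)>0$.
\end{corollary}

Both results are proved in Section \ref{ssec:dd}.

\begin{remark}
Diagonal dominance of the inverse Gram matrix is known in the LASSO literature as a condition under which LASSO and the Dantzig selector coincide \cite{mry}. Here it enters because it makes clipping decrease the norm $\|\cdot\|_\Omega$. This is the contraction property familiar from Dirichlet forms \cite{bd}.
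\end{remark}

\subsection{Signals with random signs}

\begin{theorem}\label{thm:signs}
Fix the support and the magnitudes of a signal without ties, and let $s$ be uniform on $\{\pm1\}^k$.
\begin{enumerate}[(i)]
\item For every fixed matrix $A$ and all fixed weights $\lambda$,
\[
\PP\big(\|\cdot\|_1\text{ does not recover }x\big)\le2\,\PP\big(\|\cdot\|_\lambda\text{ does not recover }x\big).
\]
The constant $2$ is attained.
\item Under Assumption \ref{as:design}, suppose that $\kappa\le\kappa_0$ and $\epsilon\ge\epsilon_0>0$. There is $C=C(\kappa_0,\epsilon_0)$ such that
\[
\PP\big(M_\La-M_*\le Cp^{-1/8}\log p\big)\ge1-C/p .
\]
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:signs} in Section \ref{ssec:signs}. By conditioning, part (i) applies to any random design that is independent of the signs, including heavy-tailed ones. If SLOPE succeeds with high probability, then so does LASSO. In part (ii) the weights may be chosen after the signs are revealed.

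\section{Examples}\label{sec:ex}

\begin{example}[Autoregressive designs]
Let $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$. The matrix $(1-\rho^2)\Omega$ is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$. It is diagonally dominant, so $M_\La=M_*$ for every signal without ties. The correlated Gaussian design simulated in \cite{wwm} is the case $\rho=0.8$.
\end{example}

\begin{example}[Tridiagonal designs]
Let neighboring predictors have correlation $\rho\in(-\frac12,\frac12)$, and let all other pairs be uncorrelated. Write $\rho=\theta/(1+\theta^2)$ with $|\theta|<1$. The spectral density is proportional to $|1+\theta e^{\mathrm{i}\omega}|^2$, so $b_j=b_0(-\theta)^{|j|}$. The condition of Corollary \ref{cor:stat} is $2|\theta|/(1-|\theta|)\le1$, that is, $|\theta|\le1/3$. Hence LASSO is asymptotically optimal for all signals without ties if and only if $|\rho|\le3/10$.
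\end{example}

The next two examples have $\Sigma=\Sigma_{SS}\oplus I_{p-k}$. If there are no ties and $\lambda_{k+1}=\dots=\lambda_p=1$, then \eqref{eq:subdiff} and \eqref{eq:M} give
\begin{equation}\label{eq:H}
M_\lambda=\epsilon+H(\epsilon,\beta),\qquad H(\epsilon,\beta)=\min_{\alpha\ge0}\big\{\epsilon\beta\alpha^2+(1-\epsilon)\psi(\alpha)\big\},
\end{equation}
where $\beta=v^\top\Sigma_{SS}^{-1}v/k$ and $v=s\circ\lambda_{[1:k]}$.

\begin{example}[The extremal design]\label{ex:star}
Let $r=(\kappa-1)/(\kappa+1)>0$, and let $m$ be an integer with $r\sqrt m>1$. A \emph{block} consists of $m$ independent predictors and one \emph{hub}, which has correlation $r$ with their sum. Designs of this type are used in \cite{zy} to violate the irrepresentable condition. The correlation matrix of a block is
\[
\Sigma_0=\begin{pmatrix}1&r\mathbf 1^\top/\sqrt m\\ r\mathbf 1/\sqrt m&I_m\end{pmatrix},
\qquad
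\|(u_0,u)\|_{\Sigma_0^{-1}}^2=\|u\|_2^2+\frac{(u_0-r\mathbf 1^\top u/\sqrt m)^2}{1-r^2}.
\]
Its eigenvalues are $1-r$, $1$ and $1+r$, so its condition number is $\kappa$.

Let $S$ consist of $N$ independent blocks. Let $x_S$ be any vector with distinct entries that lie in $(2,3)$ on the hubs and in $(1,2)$ elsewhere. Take $\lambda_i=r\sqrt m$ for $i\le N$ and $\lambda_i=1$ for $i>N$. The values of $\beta$ for SLOPE and for LASSO are
\begin{equation}\label{eq:beta}
\beta_\lambda=\frac m{m+1},\qquad \beta_\La=\frac m{m+1}\Big(1+\frac{(r-m^{-1/2})^2}{1-r^2}\Big).
\end{equation}
For $r=0.9$, $m=100$ and $\epsilon=0.1$, formula \eqref{eq:H} gives $M_\La\approx0.57$ and $M_\lambda\approx0.33$. No two predictors in this design have correlation above $0.09$.

The reason for the gain is that LASSO shrinks the $m$ small coefficients and compensates by overestimating the hub. A larger weight on the hub removes this error.
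\end{example}

\begin{example}[Benjamini--Hochberg weights]
The usual weights $\lambda_i=\Phi^{-1}(1-iq/(2p))$, with $q\in(0,1)$, can also win. Take any signals without ties and with $k/p\to\epsilon_0\in(0,1)$. Let $e\in\R^k$ be the unit vector along $s\circ\lambda_{[1:k]}$. Let $e'$ be the unit vector along $s-\langle s,e\rangle e$, and let $\vartheta$ be the angle between $s$ and $e$. For $R>1$ put
\[
\Sigma_{SS}=I_k+(R-1)ee^\top+(R^{-1}-1)e'e'^\top ,
\]
so that $\kappa=R^2$. Let $\bar\lambda$ be the average of $\lambda_{k+1},\dots,\lambda_p$. Every $u_{S^c}$ with $\|u_{S^c}\|_\infty\le\bar\lambda$ is allowed in \eqref{eq:subdiff}. Taking $\alpha=R^{1/4}$ in \eqref{eq:M} for SLOPE, and using \eqref{eq:H} for LASSO, we get
\[
M_\lambda\le\epsilon+\frac{\|\lambda\|_2^2}{p\sqrt R}+\psi(R^{1/4}\bar\lambda),
\qquad M_\La\ge\epsilon+H(\epsilon,R\sin^2\vartheta).
\]
The quantities $\|\lambda\|_2^2/p$, $\bar\lambda$ and $\sin\vartheta$ have finite positive limits as $p\to\infty$. So for a large constant $R$, SLOPE needs barely more than $k$ observations, while LASSO needs almost $p$.
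\end{example}

\section{Discussions}\label{sec:disc}

The optimality of the LASSO phase transition extends to designs with a diagonally dominant precision matrix and to typical sign patterns. In general it fails, and $K(\kappa)$ is the sharp bound on the failure. Three questions remain open.
\begin{enumerate}[(1)]
\item The constant $K(\kappa)$ is approached as $\epsilon\to0$. We have not determined the worst ratio when both $\kappa$ and $\epsilon$ are fixed. We also do not claim that the exponents in Theorem \ref{thm:dd}(ii) and Theorem \ref{thm:signs}(ii) are optimal.
\item Our results concern the phase transition. They do not compare the mean square errors above both thresholds, and they do not address the large noise results of \cite{wwm}.
\item The weights in Theorem \ref{thm:sparse} depend on the signal. It would be useful to know whether weights learned from the data can achieve the same gain.
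\end{enumerate}

\section{Proof}\label{sec:proof}

The main idea is that clipping turns a normal vector of any symmetric convex penalty into a normal vector of the $\ell_1$ norm. Clipping shortens vectors in the Euclidean norm, but it may lengthen them in $\|\cdot\|_\Omega$. Most of our results measure this effect. All projections below are taken in $\|\cdot\|_\Omega$. They are Lipschitz maps, so the expectations we write are finite.

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:main}

\subsubsection{The bound for all symmetric convex penalties}

\begin{lemma}\label{lem:kant}
If $\langle a,c-a\rangle\ge0$, then $\|a\|_\Omega^2\le K(\kappa)\|c\|_\Omega^2$. In particular, $\|T_\alpha c\|_\Omega^2\le K(\kappa)\|c\|_\Omega^2$.
\end{lemma}

\begin{proof}
We may assume $a\ne0$. By hypothesis, $\|a\|_2^2\le\langle a,c\rangle\le\|a\|_\Sigma\|c\|_\Omega$. The Kantorovich inequality (Fact \ref{fact:kant}) then gives
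\[
\|a\|_\Sigma^2\|a\|_\Omega^2\le K(\kappa)\|a\|_2^4\le K(\kappa)\|a\|_\Sigma^2\|c\|_\Omega^2 .
\]
Divide by $\|a\|_\Sigma^2$. For $a=T_\alpha c$, every term $a_i(c_i-a_i)$ is non-negative.
\end{proof}

The next lemma expresses the known fact that a sublevel set of $f$ containing $x$ contains all signed permutations of $x$; compare \cite[Section 1.1]{cm}.

\begin{lemma}\label{lem:cone}
For every symmetric convex penalty, $\cN_f\subseteq\cN$.
\end{lemma}

\begin{proof}
Let $u\in\cN_f$. Taking for $x'$ the vector $x$ with its $i$th sign flipped gives $u_ix_i\ge0$. Next, form $x'$ by exchanging the magnitudes of $x_i$ and $x_j$, with signs chosen so that $u_ix_i'\ge0$ and $u_jx_j'\ge0$. Then
\[
0\ge\langle u,x'-x\rangle=(|u_j|-|u_i|)(|x_i|-|x_j|).
\]
If $|x_i|>|x_j|$, it follows that $s_iu_i=|u_i|\ge|u_j|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Write $\xi=\xi'+\zeta$ with $\xi'=\E[\xi\mid\xi_S]$. The two summands are independent and centered, and $\zeta_S=0$. Moreover $\|\xi'\|_\Omega^2=\xi_S^\top\Sigma_{SS}^{-1}\xi_S$, which has mean $k$.

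Let $u$ be the projection of $\zeta$ on $\cN_f$. The squared distance to a convex set is convex, and $\zeta=\E[\xi\mid\zeta]$. Hence Jensen's inequality gives $\E\|\zeta-u\|_\Omega^2\le n_f$.

Put $\alpha=\min_{i\in S}|u_i|$. By Lemma \ref{lem:cone}, $T_\alpha u=(\alpha s,u_{S^c})$, and this vector lies in $\alpha\,\partial\|x\|_1$. Let $a=T_\alpha u-\zeta$ and $c=u-\zeta$. Since $\zeta_S=0$,
\[
\langle a,c-a\rangle=\sum_{i\in S}\alpha(|u_i|-\alpha)\ge0 .
\]
The vector $a$ is a function of $\zeta$, so it is independent of $\xi'$. Lemma \ref{lem:kant} now yields
\[
n_\La\le\E\|\xi-T_\alpha u\|_\Omega^2=\E\|\xi'-a\|_\Omega^2=k+\E\|a\|_\Omega^2\le k+K(\kappa)n_f .\qedhere
\]
\end{proof}

\subsubsection{The bound for signals without ties}

For $v\in\R^k$ and $\alpha\ge0$ define
\[
F(v,\alpha)=\E\min\big\{\|\xi-u\|_\Omega^2:\ u_S=v,\ \|u_{S^c}\|_\infty\le\alpha\big\},
\]
and let $\cW=\{(w,\alpha):w_1\ge\dots\ge w_k\ge\alpha\ge0\}$. The vectors $u_{S^c}$ allowed in \eqref{eq:subdiff} lie in the cube of half-width $\lambda_{k+1}$. They fill this cube when $\lambda_{k+1}=\dots=\lambda_p$. This observation is used in \cite{wwm} for $\Sigma=I$, and it gives
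\begin{equation}\label{eq:F}
pM_\La=\inf_{\alpha\ge0}F(\alpha s,\alpha),\qquad pM_*=\inf_{(w,\alpha)\in\cW}F(s\circ w,\alpha).
\end{equation}

\begin{lemma}\label{lem:bv}
Let $u=u(\xi)$ be the minimizer in the definition of $F(v,\alpha)$, and let $\bar u=\E u$. There is a number $V\ge k$ such that
\[
F(v,\alpha)=V+\|\bar u\|_\Omega^2,\qquad F(v',\alpha)\le V+\|(v',\bar u_{S^c})\|_\Omega^2\quad\text{for all }v'\in\R^k .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\xi-(u-\bar u)$ and $V=\E\|\zeta\|_\Omega^2$. The vector $(v',u_{S^c})$ is feasible for $F(v',\alpha)$, and it is optimal when $v'=v$. Since $\xi-(v',u_{S^c})=\zeta-(v',\bar u_{S^c})$ and $\E\zeta=0$, both displayed claims follow. Finally $\zeta_S=\xi_S$, and minimizing over the other coordinates gives $\|\zeta\|_\Omega^2\ge\xi_S^\top\Sigma_{SS}^{-1}\xi_S$. Hence $V\ge k$.
\end{proof}

Since $F(0,0)=p$, only pairs with $F(s\circ w,\alpha)\le p$ matter in \eqref{eq:F}. By Lemma \ref{lem:bv}, such pairs satisfy
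\begin{equation}\label{eq:apriori}
k\alpha^2\le\|w\|_2^2\le\kappa\|\bar u\|_\Omega^2\le\kappa p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $(w,\alpha)\in\cW$, and apply Lemma \ref{lem:bv} with $v=s\circ w$ and $v'=\alpha s$. Then $(v',\bar u_{S^c})=T_\alpha\bar u$, so
\begin{equation}\label{eq:clip}
pM_\La\le V+\|T_\alpha\bar u\|_\Omega^2 .
\end{equation}
Using Lemma \ref{lem:kant}, $V\ge k$ and $K(\kappa)\ge1$, we obtain
\[
pM_\La-k\le K(\kappa)\big(V-k+\|\bar u\|_\Omega^2\big)=K(\kappa)\big(F(s\circ w,\alpha)-k\big).
\]
Take the infimum over $\cW$.
\end{proof}

\subsubsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For fixed $\beta>0$ we have $H(\epsilon,\beta)=(2+o(1))\beta\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. Indeed, the upper bound follows from \eqref{eq:psi} with $\alpha^2=2\log(1/\epsilon)$. For the lower bound, fix $\theta\in(0,1)$. If $\alpha^2\le2(1-\theta)\log(1/\epsilon)$, then \eqref{eq:psi} gives $\psi(\alpha)\ge\epsilon^{1-\theta+o(1)}$, so such an $\alpha$ is not the minimizer for small $\epsilon$.

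Now use Example \ref{ex:star}. By \eqref{eq:beta}, $\beta_\La/\beta_\lambda\to1/(1-r^2)=K(\kappa)$ as $m\to\infty$. Fix $m$ with $\beta_\La>K'\beta_\lambda$. Then fix a rational $\epsilon$ so small that
\[
H(\epsilon,\beta_\La)>K'\big(\epsilon+H(\epsilon,\beta_\lambda)\big).
\]
This says that $M_\La>\epsilon+K'M_\lambda$, and neither side depends on $N$. Let $N\to\infty$ along values for which $p=N(m+1)/\epsilon$ is an integer. Proposition \ref{prop:pt}(ii) gives $n_\La>k+K'n_\lambda$ for large $p$. Dividing the weights by $r\sqrt m$ puts them in $\{c,1\}$ with $c=1/(r\sqrt m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}\label{ssec:sparse}

We treat the two statements together. Let $\cE$ be $\cE_\La$ or $\cE_*$, and let $u^*$ be the corresponding minimizer. Put $L=\log(p/k)$ and fix $\theta\in(0,1)$. Asymptotic notation refers to $L\to\infty$, with constants that depend only on $\kappa_0$ and $\theta$. The vector $(s,0)$ is feasible in both programs, so
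\begin{equation}\label{eq:Ebounds}
k/\kappa\le\cE\le\kappa k,\qquad\|u^*\|_2^2\le\kappa^2k .
\end{equation}

\paragraph{The upper bound:}
Let $\lambda=(|u^*|_{(1)},\dots,|u^*|_{(k)},1,\dots,1)$. This is LASSO in the case $\cE=\cE_\La$. Any vector $a$ with $a_S=u_S^*$ and $\|a_{S^c}\|_\infty\le1$ satisfies $|a|_{(i)}\le\lambda_i$ for all $i$ and $\langle a,x\rangle=\|x\|_\lambda$. Hence it lies in $\partial\|x\|_\lambda$, whether or not $x$ has ties.

Let $\alpha=\sqrt{2L}/(1-\theta)$, and define $u\in\alpha\,\partial\|x\|_\lambda$ by
\[
u_S=\alpha u_S^*,\qquad u_{S^c}=T_\alpha(\xi_{S^c}+\alpha u_{S^c}^*).
\]
The remainder $e=\xi+\alpha u^*-u$ satisfies $|e_j|\le|\xi_j|$ for all $j$. If $|u_j^*|\le\theta$, then even $|e_j|\le(|\xi_j|-\sqrt{2L})_+$. By \eqref{eq:Ebounds}, at most $\kappa^2k/\theta^2$ indices have $|u_j^*|>\theta$. Each $\xi_j$ is standard normal, so \eqref{eq:psi} gives
\[
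\E\|e\|_2^2\le\kappa^2k/\theta^2+pe^{-L}=O(k).
\]
Since $\xi-u=e-\alpha u^*$, we conclude that
\begin{equation}\label{eq:upper}
\sqrt{n_\lambda}\le\alpha\sqrt{\cE}+O(\sqrt k)=(1+o(1))\frac{\sqrt{2L\cE}}{1-\theta}.
\end{equation}

\paragraph{The lower bound:}
Let $u$ now be the projection of $\xi$ on $\cN_{\|\cdot\|_1}$ in the case $\cE=\cE_\La$, and on $\cN$ in the case $\cE=\cE_*$. Put $\nu=\E\|\xi-u\|_\Omega^2$. In the first case $\nu=n_\La$. In the second case $\nu\le\inf_fn_f$, by Lemma \ref{lem:cone}. In both cases $\nu=O(kL)$, by \eqref{eq:upper}.

Let $\tau=\min_{i\in S}s_iu_i$, so that $\|u_{S^c}\|_\infty\le\tau$. We first show that $\tau$ is rarely small. Put
\[
t=\sqrt{2(1-\theta)L},\qquad W=\|\xi_{S^c}-T_t\xi_{S^c}\|_2 .
\]
By \eqref{eq:psi}, $\E W^2=(p-k)\psi(t)\ge k\,e^{\theta L-O(\sqrt L)}$. The variable $W$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector, so $\mathrm{Var}(W)\le\kappa$ by the Gaussian Poincar\'e inequality. On the event $\{\tau\le t\}$ we have $\|\xi-u\|_\Omega^2\ge W^2/\kappa$. The inequalities of Markov and Chebyshev therefore give
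\[
\PP(\tau\le t)\le\PP\big(W^2\le\tfrac12\E W^2\big)+\frac{2\kappa\nu}{\E W^2}=o(1).
\]
Hence $\E\tau\ge(1-o(1))t$.

By convexity of the constraints, $\E u/\E\tau$ is feasible in the program that defines $\cE$. Since $\E\xi=0$, Jensen's inequality yields
\[
\nu\ge\|\E u\|_\Omega^2\ge(\E\tau)^2\cE\ge(1-o(1))\,2(1-\theta)L\cE .
\]
As $\theta$ is arbitrary, this bound and \eqref{eq:upper} prove the theorem. \qed

\subsection{Proofs of Theorem \ref{thm:dd} and Corollary \ref{cor:stat}}\label{ssec:dd}

Fix a support $S$ and signs $s$. Let $Q=\{a:a_S=s,\ \|a_{S^c}\|_\infty\le1\}$. For $a\in Q$ define $d(a)\in\R^k$ by $d(a)_i=(s_i(\Omega a)_i)_-$, $i\in S$.

\begin{lemma}\label{lem:gain}
Consider signals without ties that have support $S$ and signs $s$.
\begin{enumerate}[(a)]
\item Every such signal satisfies $M_\La-M_*\le\dfrac{\kappa^2}k\max_{a\in Q}\|d(a)\|_2^2$.
\item Some such signal satisfies $M_\La-M_*\ge\dfrac{(1-\epsilon)^2}{2\pi\kappa^4p}\min_{a\in Q}\|d(a)\|_2^2$.
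\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $(w,\alpha)\in\cW$ with $F(s\circ w,\alpha)\le p$, and let $\bar u$ be as in \eqref{eq:clip}. Write $T_\alpha\bar u=\alpha a$ with $a\in Q$, and put $c=\bar u-\alpha a$. The vector $c$ is supported on $S$, and $s_ic_i\ge0$. By \eqref{eq:clip},
\begin{align*}
pM_\La-F(s\circ w,\alpha)&\le-2\alpha\langle c,\Omega a\rangle-\|c\|_\Omega^2\\
&\le2\alpha\|c\|_2\|d(a)\|_2-\|c\|_2^2/\kappa\ \le\ \kappa\alpha^2\|d(a)\|_2^2 .
\end{align*}
It remains to use $\alpha^2\le\kappa p/k$, from \eqref{eq:apriori}.

(b) The function $J(\alpha)=F(\alpha s,\alpha)=\E\min_{a\in Q}\|\xi-\alpha a\|_\Omega^2$ is continuous and at least $k\alpha^2/\kappa$. So it has a minimizer $\alpha_1$. Put
\[
h=\E\max_{a\in Q}\langle\Omega\xi,a\rangle=\sum_{j\notin S}\sqrt{2\Omega_{jj}/\pi}\ge(p-k)\sqrt{2/(\pi\kappa)} .
\]
Expanding the square gives $p-2\alpha h\le J(\alpha)\le p-2\alpha h+\kappa p\alpha^2$. Thus $p-2\alpha_1h\le p-h^2/(\kappa p)$, and
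\begin{equation}\label{eq:alpha}
\alpha_1^2\ge\frac{h^2}{4\kappa^2p^2}\ge\frac{(1-\epsilon)^2}{2\pi\kappa^3}.
\end{equation}

Apply Lemma \ref{lem:bv} at $(\alpha_1s,\alpha_1)$. Let $a=\bar u/\alpha_1\in Q$, $d=d(a)$ and $w=\alpha_1(\mathbf 1+d/\kappa)$. These objects depend on $x$ only through $S$ and $s$. We may therefore order the magnitudes of $x$ like the entries of $d$, so that $(w,\alpha_1)\in\cW$. Since $\sum_{i\in S}d_is_i(\Omega a)_i=-\|d\|_2^2$ and $\|\Omega\|_2\le\kappa$, Lemma \ref{lem:bv} gives
\[
pM_*\le F(s\circ w,\alpha_1)\le pM_\La+\alpha_1^2\Big(-\frac2\kappa+\frac1\kappa\Big)\|d\|_2^2 .
\]
Combine this with \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
Write $\Delta=\Delta(\Sigma)$. The function $\|d(a)\|_2^2$ is convex on $Q$. It is therefore maximized at a vertex, where it is at most $p\Delta$. By Lemma \ref{lem:gain}(a),
\begin{equation}\label{eq:gain1}
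M_\La-M_*\le\kappa^2\Delta/\epsilon .
\end{equation}
This proves the first claim of (i). For the second, let $\sigma$ attain the maximum in $\Delta>0$. Apply Lemma \ref{lem:gain}(b) to $\Sigma\oplus I_1$, with $S=\{1,\dots,p\}$ and $s=\sigma$. Then $\|d(a)\|_2^2=p\Delta>0$ for all $a\in Q$.

We turn to (ii). Use the candidate $u=(\alpha s,T_\alpha\xi_{S^c})$ in $F(\alpha s,\alpha)$, with $\alpha^2=2\kappa\log(1/\epsilon)$. Since $\Sigma_{jj}\le\kappa$, \eqref{eq:psi} gives
\[
M_\La\le\kappa\big(\epsilon(\kappa+\alpha^2)+\kappa e^{-\alpha^2/(2\kappa)}\big)=2\kappa^2\epsilon\big(1+\log(1/\epsilon)\big)\le3\kappa^2\sqrt\epsilon .
\]
Use this bound when $\epsilon\le\Delta^{2/3}$, and \eqref{eq:gain1} otherwise. This proves $\Gamma(\Sigma)\le3\kappa^2\Delta^{1/3}$.

For the lower bound, note that $\Delta\le\kappa^2$, and put $\theta=\Delta/(64\kappa^2)$. By hypothesis $\theta p\ge1$. Let $\sigma$ attain the maximum in $\Delta$. Let $S^c$ consist of the $\lfloor\theta p\rfloor$ indices with the smallest terms in that sum, and let $s=\sigma_S$. Every $a\in Q$ satisfies $\|a-\sigma\|_2\le2\sqrt{\theta p}$. Hence
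\[
\|d(a)\|_2\ge\sqrt{(1-\theta)p\Delta}-2\kappa\sqrt{\theta p}\ge\tfrac12\sqrt{p\Delta}.
\]
Since $1-\epsilon\ge\theta/2$, Lemma \ref{lem:gain}(b) gives $\Gamma(\Sigma)\ge c\kappa^{-8}\Delta^3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
The eigenvalues of $\Sigma$ lie in the range of the spectral density, so $\kappa$ is bounded. Let $B=(b_{i-j})_{i,j\le p}$. The sequences $r$ and $b$ are inverse under convolution, and therefore
\[
(I-\Sigma B)_{ij}=\sum_{l\notin\{1,\dots,p\}}r_{i-l}b_{l-j}.
\]
If $\|a\|_\infty\le1$, the $i$th entry of $(I-\Sigma B)a$ is at most $\|b\|_1\sum_{l\notin\{1,\dots,p\}}|r_{i-l}|$ in absolute value. This bound is at most $\|b\|_1\|r\|_1$, and it tends to zero as $\min(i,p-i)\to\infty$. Since $\Omega-B=\Omega(I-\Sigma B)$,
\begin{equation}\label{eq:toep}
\max_{\|a\|_\infty\le1}\|(\Omega-B)a\|_2=o(\sqrt p).
\end{equation}
If $b_0\ge\sum_{j\ne0}|b_j|$, then $B$ is diagonally dominant. So \eqref{eq:toep} gives $\Delta(\Sigma)\to0$, and Theorem \ref{thm:dd} applies.

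Otherwise there is an integer $m$ such that
\[
\eta:=\sum_{0<|j|\le m}|b_j|-\sum_{|j|>m}|b_j|-b_0>0 .
\]
Let $S=\{1,\dots,k\}$ with $k=\lfloor\epsilon_0p\rfloor$, and place in it $\lfloor k/(2m+1)\rfloor$ disjoint windows of length $2m+1$. In a window with center $i$, take $s_i=1$, and choose $s_{i+j}$ so that $s_{i+j}b_j=-|b_j|$ for $0<|j|\le m$. Choose the remaining signs arbitrarily. Then $(Ba)_i\le-\eta$ at every center, for every $a\in Q$. By \eqref{eq:toep},
\[
\min_{a\in Q}\|d(a)\|_2\ge\eta\sqrt{\epsilon_0p/(2m+1)}-o(\sqrt p).
\]
Lemma \ref{lem:gain}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:signs}}\label{ssec:signs}

\paragraph{Part (i):}
We may assume $\ker A\ne\{0\}$. Consider the convex set
\[
\cK=\big\{c\in\R^k:\ |\langle c,v_S\rangle|<\|v_{S^c}\|_1\text{ for all non-zero }v\in\ker A\big\}.
\]
By the local formula before \eqref{eq:subdiff}, $\|\cdot\|_\lambda$ recovers $x$ exactly when
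\[
|\langle s\circ\lambda_{[1:k]},v_S\rangle|<\|v_{S^c}\|_{\lambda_{[k+1:p]}}\quad\text{for all non-zero }v\in\ker A .
\]
In particular, LASSO succeeds exactly when $s\in\cK$. The right side above is at most $\lambda_k\|v_{S^c}\|_1$. So SLOPE always fails if $\lambda_k=0$. Otherwise put $w=\lambda_{[1:k]}/\lambda_k$; then SLOPE fails whenever $s\circ w\notin\cK$.

It remains to show that $\PP(s\notin\cK)\le2\PP(s\circ w\notin\cK)$. This is the contraction principle \cite[Theorem 4.4]{lt}, and we repeat its short proof. Let $c^j$ be $s\circ w$ with its first $j-1$ entries set to zero. With the convention $1/w_0=0$,
\[
s=\sum_{j=1}^k\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big)c^j
\]
is a convex combination. So if $s\notin\cK$, then some $c^j\notin\cK$. The event that $j$ is the largest such index depends only on $s_j,\dots,s_k$. The vector $c^j$ is the midpoint of $s\circ w$ and its image under flipping the first $j-1$ signs. Hence, conditionally on that event, $s\circ w\notin\cK$ with probability at least $1/2$. Summing over $j$ proves the inequality.

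For equality, take $p=3$, $k=2$ and $\lambda=(2,1,1)$, and let $\ker A$ be spanned by $(1,2,\frac12)$. LASSO succeeds when $|s_1+2s_2|<\frac12$, which never happens. SLOPE succeeds when $|2s_1+2s_2|<\frac12$, which has probability $1/2$.

\paragraph{Part (ii):}
Constants $C$ depend only on $\kappa_0$ and $\epsilon_0$. The function $\sqrt{F(v,\alpha)}$ is the infimum of $(\E\|\xi-(v,u')\|_\Omega^2)^{1/2}$ over random vectors $u'$ with $\|u'\|_\infty\le\alpha$. It is therefore convex and $\sqrt\kappa$-Lipschitz in $v$, and $\sqrt{\kappa p}$-Lipschitz in $\alpha$. It is even in $v$, because $\xi$ is symmetric. By Lemma \ref{lem:bv}, the convex function $F(\cdot,\alpha)$ is touched from above at every point by a quadratic with Hessian at most $2\kappa I$. So it is differentiable, and its gradient is odd and $2\kappa$-Lipschitz.

By \eqref{eq:apriori}, we only need to consider $\|w\|_2\le C\sqrt p$ and $\alpha\le C$. Rounding $\alpha$ down to a multiple of $1/p$ keeps $(w,\alpha)$ in $\cW$ and changes $F$ by at most $C$. This leaves at most $Cp$ values of $\alpha$. Fix one of them, and put
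\[
g=\nabla_vF(\alpha s,\alpha),\qquad P_j=\sum_{i\le j}s_ig_i,\qquad\ell=(p\log p)^{1/4}.
\]
We prove two lower bounds on $P_j$. If $\alpha=0$, then $g=0$ and both are trivial.

First, let $s^j$ be $s$ with its first $j$ signs flipped. By convexity,
\[
2\alpha P_j\ge F(\alpha s,\alpha)-F(\alpha s^j,\alpha).
\]
Both $s$ and $s^j$ are uniform. The map $s\mapsto\sqrt{F(\alpha s,\alpha)}$ is convex and $\alpha\sqrt\kappa$-Lipschitz, and it is at most $C\sqrt p$ on $\{\pm1\}^k$. By Fact \ref{fact:conc}(a), its values at $s$ and $s^j$ differ by at most $C\alpha\sqrt{\log p}$ with probability at least $1-p^{-3}$. On that event, $P_j\ge-C\ell^2$.

Second, $g_i$ is an odd function of $s$. So each of the sets $\{g_i\le0\}$ and $\{g_i\ge0\}$ has probability at least $1/2$. By Fact \ref{fact:conc}(b), with probability at least $1-p^{-3}$ the vector $s$ is within Hamming distance $C\ell^2$ of both sets, and hence within Euclidean distance $C\ell$. On that event $|g_i|\le C\ell$, because the gradient is Lipschitz.

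Take a union bound over $\alpha$ and over the indices. With probability at least $1-C/p$, for all the grid values of $\alpha$ and all $j$,
\[
P_j\ge-C\min(\ell^2,j\ell)\ge-C\ell^{3/2}\sqrt j .
\]
On this event, put $\mu_j=w_j-\alpha$ and $\mu_{k+1}=0$. The sequence $\mu$ is non-increasing. Convexity and summation by parts give
\[
F(s\circ w,\alpha)-F(\alpha s,\alpha)\ge\sum_{j\le k}(\mu_j-\mu_{j+1})P_j\ge-C\ell^{3/2}\sum_{j\le k}\frac{\mu_j}{\sqrt j}.
\]
The last sum is at most $\|w\|_2\sqrt{1+\log k}\le C\ell^2$. By \eqref{eq:F}, $pM_*\ge pM_\La-C(p\log p)^{7/8}$, which proves the claim. \qed

\subsection{Reference materials}\label{ssec:ref}

The statistical dimension of a convex cone $\mathcal C\subseteq\R^p$ is $\delta(\mathcal C)=\E\,\mathrm{dist}^2(h,\mathcal C^\circ)$, where $h\sim N(0,I_p)$, $\mathcal C^\circ$ is the polar cone, and the distance is Euclidean. The descent cone $\mathcal D(f,x)$ consists of the directions $v$ such that $f(x+tv)\le f(x)$ for some $t>0$.

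\begin{fact}[{\cite[Theorems 7.1 and 4.3]{almt}}]\label{fact:almt}
\begin{enumerate}[(a)]
\item Let $G\in\R^{n\times p}$ have i.i.d.\ standard normal entries, let $\mathcal C$ be a convex cone, and let $t>0$. Put $\pi_t=4\exp\big(-\frac{t^2}{8(\delta(\mathcal C)+t)}\big)$. The probability that $\mathcal C\cap\ker G=\{0\}$ is at least $1-\pi_t$ if $n\ge\delta(\mathcal C)+t$, and at most $\pi_t$ if $n\le\delta(\mathcal C)-t$.
\item If $f$ is a norm and $x\ne0$, then
\[
0\le\inf_{\alpha\ge0}\E\,\mathrm{dist}^2(h,\alpha\,\partial f(x))-\delta(\mathcal D(f,x))\le\frac{2\sup\{\|u\|_2:u\in\partial f(x)\}}{f(x/\|x\|_2)} .
\]
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Proposition \ref{prop:pt}]
Write $A=G\Sigma^{1/2}/\sqrt n$. The penalty $f$ recovers $x$ exactly when $\ker G$ meets $\mathcal C=\Sigma^{1/2}\mathcal D(f,x)$ only at $0$. Since $\mathcal C^\circ=\Sigma^{-1/2}\cN_f$, we have $\delta(\mathcal C)=n_f$. Part (i) is now Fact \ref{fact:almt}(a).

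For (ii), apply Fact \ref{fact:almt}(b) to the norm $\|\Sigma^{-1/2}\cdot\|_\lambda$ at the point $\Sigma^{1/2}x$. This gives
\[
0\le pM_\lambda-n_\lambda\le2\sqrt\kappa\,\|\lambda\|_2\|x\|_2/\|x\|_\lambda .
\]
By \eqref{eq:subdiff}, the middle term depends only on the support, the signs and the order of the magnitudes of $x$. We may therefore let $x_S\to s$. With $\Lambda=\sum_{i\le k}\lambda_i$, the bound becomes $2\sqrt{\kappa k}\,\|\lambda\|_2/\Lambda$. Finally, $\|\lambda\|_2^2\le\lambda_1\|\lambda\|_1\le\Lambda^2p/k$.
\end{proof}

\begin{fact}[Kantorovich inequality; {\cite[Section 7.4]{hj}}]\label{fact:kant}
If $\Sigma$ is positive definite with condition number $\kappa$, then $(a^\top\Sigma a)(a^\top\Sigma^{-1}a)\le K(\kappa)\|a\|_2^4$ for every $a$.
\end{fact}

\begin{fact}[Concentration on the cube; \cite{talagrand}]\label{fact:conc}
Let $s$ be uniform on $\{\pm1\}^k$, and let $t>0$.
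\begin{enumerate}[(a)]
\item If $\varphi:\R^k\to\R$ is convex and $1$-Lipschitz, then $\varphi(s)$ differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$.
\item If $\PP(s\in E)\ge1/2$, then the Hamming distance from $s$ to $E$ exceeds $t$ with probability at most $2e^{-t^2/k}$.
\end{enumerate}
\end{fact}

\begin{thebibliography}{99}\small

\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3 (2014), 224--294.

\bibitem{alw} D.~Amelunxen, M.~Lotz and J.~Walvin. Effective condition number bounds for convex regularization. \emph{IEEE Trans. Inform. Theory} 66 (2020).

\bibitem{bellec} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem{blt} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46 (2018), 3603--3642.

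\bibitem{bd} A.~Beurling and J.~Deny. Dirichlet spaces. \emph{Proc. Natl. Acad. Sci. USA} 45 (1959), 208--215.

\bibitem{bogdan} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~J. Cand\`es. SLOPE---adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.} 9 (2015), 1103--1140.

\bibitem{bkrs} Z.~Bu, J.~Klusowski, C.~Rush and W.~J. Su. Characterizing the SLOPE trade-off: a variational perspective and the Donoho--Tanner limit. \emph{Ann. Statist.} 51 (2023). arXiv:2105.13302.

\bibitem{cm} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50 (2022). arXiv:1903.10603.

\bibitem{cmw} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51 (2023).

\bibitem{fn} M.~Figueiredo and R.~Nowak. Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. \emph{Proc. AISTATS}, 2016.

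\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{hulu} H.~Hu and Y.~M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. \emph{IEEE Trans. Inform. Theory} 68 (2022). arXiv:1903.11582.

\bibitem{huang} H.~Huang. LASSO risk and phase transition under dependence. \emph{Electron. J. Stat.} 16 (2022).

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{mry} N.~Meinshausen, G.~Rocha and B.~Yu. Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. \emph{Ann. Statist.} 35 (2007), 2373--2384.

\bibitem{su} W.~Su and E.~J. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44 (2016), 1038--1068.

\bibitem{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.

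\bibitem{tyr} B.~Tan, A.~Yang and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

\bibitem{vdg} S.~van de Geer. On tight bounds for the Lasso. \emph{J. Mach. Learn. Res.} 19 (2018).

\bibitem{wwm} S.~Wang, H.~Weng and A.~Maleki. Does SLOPE outperform bridge regression? \emph{Information and Inference} 11 (2022). arXiv:1909.09345.

\bibitem{zy} P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7 (2006), 2541--2563.

\end{thebibliography}
\end{document}
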